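# Minimax Performance Guarantees for Empirical Markov Decision Processes, and the Exact Cost of Certainty Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov decision processes with $\tau$ periods, known system equations and costs, and disturbance distributions that must be learned from data. Under a Lipschitz condition with scale $\lambda$, Cooper and Rangarajan (2012) proved that order $\tau^4\lambda^2\epsilon^{-2}\log(\tau/\delta)$ observations per period yield, with probability $1-\delta$, a policy that is $\epsilon$-optimal from every state and time. Under the same condition, we show that a modified backward recursion needs only $2\tau^2\lambda^2\epsilon^{-2}\log(2/\delta)$ observations, and that this order is best possible. We also find the minimax expected regret exactly, for every horizon and all sample sizes. We do the same for certainty-equivalent methods, which estimate the distributions and then solve the estimated model. In the time-homogeneous case, the best of these is worse by exactly the factor $(\tau+1)/2$, so a change of method is necessary. Finally, we give a recursion that uses no Lipschitz constants or support bounds and is asymptotically minimax, including the constant. Its guarantee extends to discontinuous costs and unbounded disturbances.

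*Subject classifications:* dynamic programming: Markov; statistics: nonparametric, minimax; inventory/production.

## 1. Introduction

This article asks how much data is needed to control a finite-horizon Markov decision process (MDP) when only the distributions of its real-valued disturbances are unknown. State and action spaces are arbitrary, and the policy must perform well from all states at once.

Cooper and Rangarajan (2012), hereafter CR, analyze the *empirical MDP*, in which empirical distributions replace the unknown ones. They assume that disturbances are bounded, and that the single-period cost and the true optimal cost-to-go are Lipschitz in the disturbance. Let $\lambda_t$ be the combined Lipschitz constant in period $t$ times the length of the disturbance interval. With exact minimization, their Theorem 1 guarantees an $\epsilon$-optimal policy with probability $1-\delta$ when the sample sizes satisfy

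$$n_t\ge \frac{(\tau^2+\tau)^2\lambda_t^2}{2\epsilon^2}\log\frac{2\tau}{\delta}. \tag{1}$$

Under the same assumptions, we obtain that policy guarantee with

$$n_t\ge \frac{2\tau^2\lambda_t^2}{\epsilon^2}\log\frac{2}{\delta}. \tag{2}$$

The gap between (1) and (2) comes mostly from the method. The assumptions constrain the true value function and leave the estimated one free to be irregular. The empirical MDP may therefore pay, period after period, for actions that look good only at the observed disturbance values. We prevent this by replacing each estimated cost-to-go with a regular majorant before averaging it.

The closest later work concerns model approximation, a subject that includes Müller (1997). For discount factor $\gamma$, Bozkurt et al. (2024, Theorem 2) give two sup-norm bounds on the loss from using the optimal policy of an approximate model. One has the factor $2/(1-\gamma)$ and requires control of the *approximate* value function. The other requires control only of the *true* value function, as in CR, and has the factor $2/(1-\gamma)^2$. Zhou et al. (2024) turn bounds of this kind into statistical rates for estimated disturbance distributions. We obtain linear horizon dependence from regularity of the true value function alone, and we prove that certainty equivalence cannot do so. We know of no earlier improvement to the power of $\tau$ in (1) under the hypotheses of CR, and of no earlier determination of the minimax regret.

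Our recursions belong to robust dynamic programming (Iyengar 2005, Nilim and El Ghaoui 2005). The first is the Wasserstein-penalized Bellman recursion of Yang (2021), with a particular penalty. The second is a dual form of optimization over a Kolmogorov ball, which Bertsimas et al. (2018) use for static problems. Yang proves that the robust value bounds the out-of-sample cost, and Wang and Blanchet (2026) show that Wasserstein robustness regularizes value functions. The use of pessimistic estimates to bound suboptimality is familiar from offline reinforcement learning (Jin et al. 2021). Thus the operators themselves are known, and our contribution is the sharp analysis. Notably, our second recursion uses a ball of radius of order $n^{-3/4}$, which is too small to be a confidence region, so the usual coverage argument is unavailable.

Other work uses different assumptions. Wan et al. (2024) obtain minimax rates for finitely many disturbance values, with bounds that depend on an effective dimension. Milz and Shapiro (2025) prove central limit theorems for the sample average approximation. For the classical inventory model, Xie et al. (2026) and Qin et al. (2026) determine the optimal order of the sample size by using the structure of base-stock policies.

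Our contributions are as follows. (1) We prove the guarantee (2) and a matching lower bound. (2) We give a method with no tuning parameters that attains the optimal leading constant in expectation, and whose high-probability guarantee requires only bounded variation. (3) We compute the exact minimax regret, the exact minimax regret among certainty-equivalent methods, and the exact worst-case regret of the empirical MDP.

Section 2 sets up the model, §3 defines the methods, and §4 states the main results. Section 5 treats inventory models, §6 gives a three-state example, and §7 concludes. Proofs of the results in §4 are in the supplement, §§S-1 to S-3.

## 2. Markov Decision Processes

Periods are indexed by $t=1,\dots,\tau$. In state $x\in\mathcal X$, the decision maker chooses $q\in\mathcal A(x)$. A real disturbance $Z_t$ with distribution function $F_t$ then occurs, the cost $c_t(x,q,Z_t)$ is paid, and the state becomes $\psi_t(x,q,Z_t)$. Disturbances are independent across periods. As in CR, a *policy* is Markovian and deterministic.

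Write $Gf=\int f\,dG$, and let $\|\cdot\|$ be the supremum norm. For $v:\mathcal X\to\mathbb R$, define
$$(\Gamma_t^{x,q}v)(z)=c_t(x,q,z)+v(\psi_t(x,q,z)).$$
The optimality equations are $V_{\tau+1}=0$ and
$$g_t^{x,q}=\Gamma_t^{x,q}V_{t+1},\qquad W_t(x,q)=F_t\,g_t^{x,q},\qquad V_t(x)=\inf_{q\in\mathcal A(x)}W_t(x,q).$$
Like CR, we assume that $V_t$ is finite and take for granted the measurability needed to define policy costs. Our upper bounds follow from pathwise inequalities with measurable right sides, and our lower bounds use finite MDPs.

We use one of two conditions, with $\lambda_t>0$. Here $\operatorname{var}(g)$ is the total variation of a function $g$ on its domain.

**Condition L.** Each $F_t$ is concentrated on $I_t=[\alpha_t,\beta_t]$, and every $g_t^{x,q}$ is $L_t$-Lipschitz on $I_t$. We put $\lambda_t=L_t(\beta_t-\alpha_t)$.

**Condition V.** Each $F_t$ is concentrated on an interval $I_t$, possibly unbounded, and every $g_t^{x,q}$ has total variation at most $\lambda_t$ on $I_t$.

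CR assume that $c_t(x,q,\cdot)$ is $\rho_t$-Lipschitz and $V_{t+1}(\psi_t(x,q,\cdot))$ is $H_{t+1}$-Lipschitz. Their hypotheses imply Condition L with $L_t=\rho_t+H_{t+1}$, where $H_{\tau+1}=0$, and with their $\lambda_t$. Condition L implies Condition V.

Let $d(F,G)=\int|F(z)-G(z)|\,dz$. For distributions on a common interval,

$$|Fg-Gg|\le L\,d(F,G)\ \text{ if $g$ is $L$-Lipschitz},\qquad |Fg-Gg|\le \operatorname{var}(g)\,\|F-G\|. \tag{3}$$

The first inequality follows from integration by parts. For the second, write $g$ as a difference of monotone functions, and write each of these as a constant plus a mixture of indicators of half-lines.

## 3. Three Empirical Approaches

For each $t$ we observe $Z_t^1,\dots,Z_t^{n_t}$, i.i.d. from $F_t$, with empirical distribution function $\hat F_t$. Samples from different periods may be dependent unless we say otherwise.

Each approach replaces integration against $F_t$ by a functional $\mathcal E_t$ on bounded functions on $I_t$. It sets $\bar V_{\tau+1}=0$ and

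$$\bar W_t(x,q)=\mathcal E_t\big(\Gamma_t^{x,q}\bar V_{t+1}\big),\qquad \bar V_t(x)=\inf_{q\in\mathcal A(x)}\bar W_t(x,q). \tag{4}$$

It then selects actions with $\bar W_t(x,\bar q_t(x))\le \bar V_t(x)+\epsilon_0/\tau$. The tolerance $\epsilon_0$ may be zero when the infima are attained. Let $\tilde V_t$ be the true expected cost-to-go of this policy, and call $R=\|\tilde V_1-V_1\|$ its *regret*.

**Certainty equivalence.** Given estimates $G_t$ concentrated on $I_t$, take $\mathcal E_tf=G_tf$. The choice $G_t=\hat F_t$ gives the empirical MDP of CR.

**The envelope method.** Given such estimates, take

$$\mathcal E_tf=G_tf^\sharp,\qquad f^\sharp(z)=\sup_{z'\in I_t}\{f(z')-L_t|z-z'|\}. \tag{5}$$

The function $f^\sharp$ is $L_t$-Lipschitz and dominates $f$. It equals $f$ when $f$ is $L_t$-Lipschitz. This method uses $I_t$ and $L_t$, which are also needed to evaluate (1).

**The penalty method.** Let $J_t=[\min_iZ_t^i,\max_iZ_t^i]$ and $\kappa_t=2\tau^{1/2}n_t^{-3/4}$. Take

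$$\mathcal E_tf=\inf\{\hat F_th+\kappa_t\operatorname{var}(h):\ h:J_t\to\mathbb R,\ h\ge f\text{ on }J_t\}. \tag{6}$$

This method has the same inputs as the empirical MDP. Replacing $h$ by its supremum on each open gap between observations does not increase the objective. Hence (6) is a finite linear program once the supremum of $f$ on each gap is known.

Both (5) and (6) require maximization over disturbance values. Our results concern data requirements, and we make no claim about running time.

## 4. Performance Guarantees

Put
$$S=\sum_{t=1}^\tau\frac{\lambda_t}{\sqrt{n_t}},\qquad D_t=\sum_{k=t}^\tau L_k\,d(F_k,G_k).$$
The first part of the next theorem is deterministic. The other two parts convert it into sample sizes.

**Theorem 1.** *Suppose Condition L holds and the envelope method is used.*

1. *For all $t$ and $x$,*
$$\|\bar V_t-V_t\|\le\|\bar W_t-W_t\|\le D_t,\qquad 0\le\tilde V_t(x)-V_t(x)\le 2D_t+\frac{(\tau-t+1)\epsilon_0}{\tau}.$$

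2. *Let $G_t=\hat F_t$ and $\delta\in(0,1)$. With probability at least $1-\delta$, we have $2D_1\le S\sqrt{2\log(2/\delta)}$. In particular, if $\epsilon>\epsilon_0$ and $n_t\ge 2\tau^2\lambda_t^2(\epsilon-\epsilon_0)^{-2}\log(2/\delta)$ for all $t$, then*
$$\mathbb P\big[\tilde V_t(x)-V_t(x)\le\epsilon\text{ for all }t,x\big]\ge1-\delta. \tag{7}$$

3. *If in addition the samples are independent across periods, then with probability at least $1-\delta$,*
$$2D_1\le S+\Big(2\log(1/\delta)\sum_t\lambda_t^2/n_t\Big)^{1/2}.$$

The sample sizes (1) and (2) agree when $\tau=1$. For $\tau=52$ and $\delta=0.05$, the second is about 1,450 times smaller. The gain is in the policy bound: the estimates of $V_t$ have the same order of accuracy as in CR.

If all the integrands of the empirical MDP are themselves $L_t$-Lipschitz, then backward induction shows that the envelope changes nothing. In that case Theorem 1 applies to the empirical MDP itself.

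The next results use two binomial constants. For $X\sim\mathrm{Bin}(n,p)$, let
$$m_n=\max_{p\in[0,1]}\mathbb E|X/n-p|,\qquad r_n=\min_{\phi:\{0,\dots,n\}\to[0,1]}\ \max_{p\in[0,1]}\mathbb E|\phi(X)-p|.$$
They satisfy $r_n\le m_n\le 1/(2\sqrt n)$, and both are asymptotic to $(2\pi n)^{-1/2}$; see §S-3.

**Theorem 2.** *Suppose the penalty method is used, and let $\eta=(\tau^2/\min_tn_t)^{1/4}$.*

1. *Suppose Condition V holds. Let $\delta\in(0,1)$, $\ell=\log(7/\delta)$, and $\nu=\eta\ell^{1/4}$. If $\nu\le1/2$, then with probability at least $1-\delta$,*
$$\max_t\|\tilde V_t-V_t\|\le(1+6\nu)S\sqrt{2\ell}+\epsilon_0.$$
*In particular, (7) holds if $\epsilon>\epsilon_0$ and $n_t\ge16\tau^2\ell\max\{1,\,2\lambda_t^2(\epsilon-\epsilon_0)^{-2}\}$ for all $t$.*

2. *If Condition L holds and $\eta\le1/2$, then $\mathbb ER\le2\sum_t\lambda_tm_{n_t}+10\eta S+\epsilon_0$.*

Thus, for $\epsilon\le\min_t\lambda_t$, the order (2) is attained without knowledge of $\lambda_t$, $I_t$, $\epsilon$, or $\delta$, and without continuity or bounded support.

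We turn to optimality. Fix $\tau$ and $\{I_t,L_t,n_t\}$. A *method* is any rule, possibly randomized, that returns a policy from the data, these constants, and the description of the MDP apart from $\{F_t\}$. Let $\mathfrak R$ be the supremum of its expected regret over all MDPs and distributions that satisfy Condition L, with samples independent across periods.

Call a method *certainty-equivalent* if it forms estimates $G_t$ on $I_t$ from the data and the constants alone, and then runs (4) with $\mathcal E_t=G_t$. This class includes smoothed, parametric, and Bayesian estimates.

**Theorem 3.** *There are estimates $\check F_t$, given in §S-3, for which the following hold.*

1. *Every method has $\mathfrak R\ge2\sum_t\lambda_tr_{n_t}$. The envelope method with $G_t=\check F_t$ has $\mathfrak R\le2\sum_t\lambda_tr_{n_t}+\epsilon_0$.*

2. *Every certainty-equivalent method has $\mathfrak R\ge2\sum_tt\lambda_tr_{n_t}-\epsilon_0$. The one with $G_t=\check F_t$ has $\mathfrak R\le2\sum_tt\lambda_tr_{n_t}+\epsilon_0$.*

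3. *The empirical MDP has $\big|\mathfrak R-2\sum_tt\lambda_tm_{n_t}\big|\le\epsilon_0$.*

*The lower bounds hold already for MDPs with finitely many states and at most two actions per state that satisfy the hypotheses of CR with $\rho_t=L_t$ and $H_{t+1}=0$.*

Certainty equivalence therefore multiplies the cost of the period-$t$ estimation error by exactly $t$. With $\lambda_t=\lambda$, $n_t=n$, and $\epsilon_0\downarrow0$, the theorem gives the following values.

| Method | Worst-case expected regret |
|---|---|
| Best method | $2\tau\lambda r_n$ |
| Best certainty-equivalent method | $\tau(\tau+1)\lambda r_n$ |
| Empirical MDP | $\tau(\tau+1)\lambda m_n$ |

In general the minimax regret is $(\sqrt{2/\pi}+o(1))S$ as $\min_tn_t\to\infty$. By Theorem 2, the penalty method attains this constant when $\min_tn_t/\tau^2\to\infty$ and $\epsilon_0=o(S)$.

The dependence on $\delta$ in Theorem 1 is also of the right order.

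**Proposition 1.** *Let $\lambda_t=\lambda$, $n_t=n$, $\epsilon\le\tau\lambda/5$, and $\delta\le1/8$. Suppose a method has $\mathbb P[R\le\epsilon]\ge1-\delta$ whenever Condition L holds and samples are independent across periods. Then*
$$n\ge\frac{\lambda^2}{\epsilon^2}\max\Big\{\frac{\tau^2}{256},\ \frac{\tau}{5}\log\frac1{4\delta}\Big\}.$$
*If the guarantee holds under arbitrary dependence across periods, as in CR, then $n\ge\tau^2\lambda^2\log(1/(4\delta))/(5\epsilon^2)$.*

These bounds match parts 3 and 2 of Theorem 1, respectively, up to constant factors. For comparison with the factor $2/(1-\gamma)^2$ discussed in §1, we also record a discounted version.

**Proposition 2.** *Consider a stationary MDP with bounded costs, discount factor $\gamma<1$, value function $V$, and disturbance distribution $F$ on a bounded interval $I$. Suppose every $c(x,q,\cdot)+\gamma V(\psi(x,q,\cdot))$ is $L$-Lipschitz on $I$. For $G$ on $I$, the equation*
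$$\bar V(x)=\inf_qG\big(c(x,q,\cdot)+\gamma\bar V(\psi(x,q,\cdot))\big)^\sharp$$
*has a unique bounded solution. A stationary policy that attains the infimum within $(1-\gamma)\epsilon_0$ satisfies $\|\tilde V-V\|\le2L\,d(F,G)/(1-\gamma)+\epsilon_0$.*

## 5. Application to Multiperiod Inventory Models

First let demand lie in $[0,\beta]$, and let the next inventory level be $\varphi(x+q-z)$ with $\varphi$ 1-Lipschitz. Allow any nonnegative ordering cost and any fixed set of order quantities. Suppose that the linear holding and shortage rates are at most $\rho$.

Backward induction shows that the period-$t$ value function is $(\tau-t+1)\rho$-Lipschitz under any demand distributions. Condition L therefore holds with $L_t=(\tau-t+1)\rho$, and the envelope changes nothing. Theorem 1 gives the following.

**Corollary 1.** *In this model, the empirical MDP satisfies (7) if every $n_t$ is at least*
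$$\frac{(\tau^2+\tau)^2\beta^2\rho^2}{2(\epsilon-\epsilon_0)^2}\log\frac2\delta.$$

This is of order $\tau^4$, against $\tau^6\log\tau$ in Corollary 1 of CR. For the classical model without ordering costs or constraints, the optimal order $\tau^2$ per period is already known (Xie et al. 2026, Qin et al. 2026), and we claim no improvement there.

Theorem 2 also covers models outside the hypotheses of CR. Consider lost sales with storage limit $C$, stock $y=\min\{x+q,C\}$ after ordering, and arbitrary nonnegative demand. Besides a nonnegative ordering cost, let the cost be
$$h(y-z)^+-p\min\{y,z\}+k\,1\{z>y\},$$
where $k$ is a fixed stockout charge. For $0\le x\le x'\le C$, induction using the same order quantity in both states gives
$$-(\tau-t+1)(pC+k)\le V_t(x')-V_t(x)\le(\tau-t+1)h(x'-x).$$
So $V_t(x)-(\tau-t+1)hx$ is nonincreasing, and $\operatorname{var}(V_t)\le(\tau-t+1)((p+2h)C+k)$. The next state $(y-z)^+$ is monotone in $z$, and the single-period cost has variation at most $(p+h)C+k$. Hence Condition V holds with $\lambda_t=(\tau-t+1)((p+2h)C+k)$.

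## 6. An Example

The exact constants in Theorem 3 use many states and the worst initial state. The following example shows that the empirical MDP loses order $\tau^2\lambda/\sqrt n$ even with three states and a fixed start.

Let $\tau=2j$ and $\epsilon_0=0$. Disturbances are uniform on $[0,1]$, and there are $n$ observations per period, all independent. Divide $[0,1]$ into $2nj$ equal cells. The states are *open*, *won*, and *quit*. The last two are absorbing, and the process starts in *open*.

- In *open*, in a period $t\le j$, one may quit for free or pay $K=j\lambda/(12\sqrt n)$ for a ticket naming $n$ cells. The state becomes *won* if the disturbance falls in a named cell, and otherwise stays *open*.
- In *won*, in a period $t>j$, one chooses $q=\pm1$ and pays $\lambda q(z-1/2)$.
- All other costs are zero, and *open* leads to *quit* in periods $t>j$.

Here $V_t\equiv0$, so the hypotheses of CR hold with $\lambda_t=\lambda$.

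Let $X_t$ be the period-$t$ sample mean minus $1/2$, and let $M=\lambda\sum_{t>j}|X_t|$. The empirical value of *won* is $-M$ up to period $j+1$. If $M>K$, a ticket that covers all the observations of its period has empirical cost-to-go $K-M<0$. The empirical policy then buys a ticket whenever the state is *open* and $t\le j$. Any ticket truly wins with probability $1/(2j)$, so the expected number of purchases is at least $j/2$.

We have $\mathbb EX_t^2=1/(12n)$ and $\mathbb EX_t^4\le3(\mathbb EX_t^2)^2$. Hölder's inequality gives $\mathbb E|X_t|\ge1/(6\sqrt n)$, so $\mathbb EM\ge2K$. Inequality (9) below gives $\mathbb P[M\le K]\le e^{-j/72}$. Thus, with probability at least $1-e^{-\tau/144}$,
$$\tilde V_1(\textit{open})-V_1(\textit{open})\ge\frac{\tau^2\lambda}{96\sqrt n}.$$
On the same problem, the envelope method has expected regret at most $\tau\lambda/\sqrt n$.

## 7. Conclusion

Under the hypotheses of CR, the optimal number of observations per period grows as $\tau^2\lambda^2/\epsilon^2$. Certainty equivalence needs order $\tau^4\lambda^2/\epsilon^2$ to reach expected regret $\epsilon$. Two questions remain open here. One is the exact minimax constant for randomized policies or a fixed initial state. The other is whether a method without tuning parameters can avoid the requirement $n_t\ge16\tau^2\log(7/\delta)$ in Theorem 2.

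# Supplement

## S-1. A Comparison Lemma and Proofs for the Envelope Method

We use two standard inequalities. For the empirical distribution of $n$ i.i.d. observations, Massart (1990) gives

$$\mathbb P\big[\sqrt n\,\|\hat F-F\|>y\big]\le2e^{-2y^2},\qquad y\ge0. \tag{8}$$

Next, let $X$ be a function of independent variables that changes by at most $c_i$ when the $i$th variable changes, and put $v=\sum_ic_i^2$. Then (McDiarmid 1989), for $s\in\mathbb R$ and $y\ge0$,

$$\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2v/8},\qquad \mathbb P[\pm(X-\mathbb EX)\ge y]\le e^{-2y^2/v}. \tag{9}$$

All three functionals in §3 are monotone and satisfy $\mathcal E_t(f+c)=\mathcal E_tf+c$ for constants $c$. Consequently $|\mathcal E_tf-\mathcal E_tg|\le\|f-g\|$.

**Lemma S-1.** *Let $a_t,b_t\ge0$ and $A_t=\sum_{k\ge t}a_k$, with $A_{\tau+1}=0$. Suppose that for every $t$ and every $g=g_t^{x,q}$,*

*(a) $|\mathcal E_tg-F_tg|\le a_t$, and*

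*(b) $F_tf\le\mathcal E_tf+b_t$ whenever $|f-g|\le A_{t+1}$ on $I_t$.*

*Then $\|\bar V_t-V_t\|\le\|\bar W_t-W_t\|\le A_t$, and*
$$0\le\tilde V_t-V_t\le A_t+\sum_{k\ge t}(b_k+\epsilon_0/\tau).$$

*Proof.* Suppose $\|\bar V_{t+1}-V_{t+1}\|\le A_{t+1}$. Then $f=\Gamma_t^{x,q}\bar V_{t+1}$ is within $A_{t+1}$ of $g=g_t^{x,q}$, so $|\mathcal E_tf-F_tg|\le A_{t+1}+a_t=A_t$. Taking infima over $q$ and using backward induction proves the first claim.

Let $B_t=\sum_{k\ge t}(b_k+\epsilon_0/\tau)$, and suppose $\tilde V_{t+1}\le\bar V_{t+1}+B_{t+1}$. With $q=\bar q_t(x)$ and $f$ as above, (b) gives
$$\tilde V_t(x)\le F_tf+B_{t+1}\le\bar W_t(x,q)+b_t+B_{t+1}\le\bar V_t(x)+B_t.$$
By induction this holds for all $t$. Now use $\bar V_t\le V_t+A_t$. The inequality $\tilde V_t\ge V_t$ holds for every policy. ∎

**Proof of Theorem 1.** Take $a_t=b_t=L_td(F_t,G_t)$. Since $g^\sharp=g$, condition (a) follows from (3). For every bounded $f$, (3) also gives $F_tf\le F_tf^\sharp\le G_tf^\sharp+b_t$, which is (b). This proves part 1.

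For part 2, let $X_{t,z}=\sqrt{n_t}\,(\hat F_t(z)-F_t(z))$. By (9), $\mathbb Ee^{s|X_{t,z}|}\le2e^{s^2/8}$. The variable $D_1/S$ is the average of $|X_{t,z}|$ when $t$ has weight $\lambda_t/(S\sqrt{n_t})$ and $z$ is uniform on $I_t$. Jensen's inequality therefore gives $\mathbb Ee^{sD_1/S}\le2e^{s^2/8}$, whatever the dependence across periods. Taking $s=4y$ in Markov's inequality gives $\mathbb P[D_1>Sy]\le2e^{-2y^2}$. Set $y=\sqrt{\log(2/\delta)/2}$. Then (7) follows from part 1 and $D_t\le D_1$.

For part 3, $\mathbb E|X_{t,z}|\le1/2$ implies $\mathbb E[2D_1]\le S$. Changing one period-$t$ observation changes $2D_1$ by at most $2\lambda_t/n_t$. Apply (9). ∎

**Proof of Proposition 2.** Put $a=Ld(F,G)$. The right side of the equation defines a $\gamma$-contraction $T$ on bounded functions, and $\|TV-V\|\le a$ by (3). Its fixed point therefore satisfies $\|\bar V-V\|\le a/(1-\gamma)$. Let $B=\sup_x(\tilde V-\bar V)(x)$, which is finite. The inequality $Ff\le Gf^\sharp+a$ gives $B\le\gamma B+a+(1-\gamma)\epsilon_0$. Solve for $B$ and add the two bounds. ∎

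## S-2. Proofs for the Penalty Method

The next lemma shows that a small variation penalty nearly removes the overfitting of bounded functions. Its proof confines a random walk to a band. This device comes from the study of truncated variation and taut strings; see Łochowski and Miłoś (2013) and Lifshits and Siuniaev (2021).

**Lemma S-2.** *Let $U_1,\dots,U_n$ be i.i.d. uniform on $(0,1)$, and let $k\ge1$. Define*
$$\Theta=\sup_h\Big\{\int_0^1h(u)\,du-\frac1n\sum_ih(U_i)-\frac{2k}n\operatorname{var}(h)\Big\},$$
*where $h:(0,1)\to[-1,1]$ has finite variation. Then $\Theta\ge0$,*
$$\mathbb E\Theta\le\frac1{2k}+\frac k{2n},\qquad\text{and}\qquad\mathbb Ee^{s(\Theta-\mathbb E\Theta)}\le e^{s^2/(2n)}\quad\text{for all }s\in\mathbb R.$$

*Proof.* Taking $h=0$ gives $\Theta\ge0$. The supremum may be restricted to functions that are constant between observations, so $\Theta$ is measurable. Changing one observation changes $\Theta$ by at most $2/n$, and (9) gives the last claim.

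Let $m=n+1$. Almost surely the observations cut $(0,1)$ into $m$ open gaps, with lengths $s_1,\dots,s_m$ from left to right. Given $h$, choose $y_i$ in gap $i$ so that $v_i=h(y_i)$ is at least the average of $h$ on that gap. Then $\int h\le\sum_is_iv_i$.

The points $y_i$ interlace the observations, so the two empirical distribution functions differ by at most $1/m$. By (3),
$$\frac1m\sum_iv_i\le\frac1n\sum_ih(U_i)+\frac{\operatorname{var}(h)}m.$$
Also $2k/n-1/m\ge k/m$ and $\operatorname{var}(h)\ge\sum_{i<m}|v_{i+1}-v_i|$. Hence $m\Theta\le\Psi(ms_1-1,\dots,ms_m-1)$, where
$$\Psi(\xi)=\max_{v\in[-1,1]^m}\Big\{\sum_i\xi_iv_i-k\sum_{i<m}|v_{i+1}-v_i|\Big\}.$$

The gap lengths can be represented as $s_i=E_i/\sum_jE_j$, with i.i.d. unit exponentials $E_i$ whose sum is independent of $(s_i)$. Thus $\mathbb E[E_i\mid s_1,\dots,s_m]=ms_i$. Since $\Psi$ is convex, $m\,\mathbb E\Theta\le\mathbb E\Psi(\xi)$, where the $\xi_i=E_i-1$ are independent with mean 0 and variance 1.

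Put $w_0=0$. Let $w_i$ be the projection of $w_{i-1}+\xi_i$ onto $[-k,k]$, and let $o_i=w_{i-1}+\xi_i-w_i$. Summation by parts gives
$$\sum_i\xi_iv_i=\sum_io_iv_i+w_mv_m-\sum_{i<m}w_i(v_{i+1}-v_i),$$
so $\Psi(\xi)\le|w_m|+\sum_i|o_i|$. Because $w_io_i=k|o_i|$,
$$\mathbb Ew_{i-1}^2+1=\mathbb E(w_i+o_i)^2\ge\mathbb Ew_i^2+2k\,\mathbb E|o_i|.$$
Summing over $i$ gives $\mathbb Ew_m^2+2k\sum_i\mathbb E|o_i|\le m$. Since $2k|w_m|\le w_m^2+k^2$, we obtain $2k\,\mathbb E\Psi(\xi)\le m+k^2$. Divide by $2km$. ∎

**Proof of Theorem 2.** After enlarging the probability space if necessary, write $Z_t^i=F_t^{-1}(U_t^i)$, with the $U_t^i$ i.i.d. uniform within each period. Let $\Theta_t$ be the variable of Lemma S-2 for period $t$ with $k_t=\tau^{1/2}n_t^{1/4}$, so that $2k_t/n_t=\kappa_t$. Composition with $F_t^{-1}$ does not increase variation. By scaling, for any $A\ge0$ and any $h:I_t\to[-A,A]$ of finite variation,

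$$F_th\le\hat F_th+\kappa_t\operatorname{var}(h)+A\Theta_t. \tag{10}$$

*Step 1: a pathwise bound.* Let $e_t=\lambda_t\|\hat F_t-F_t\|$ for part 1, and $e_t=L_td(F_t,\hat F_t)$ for part 2. In both cases $|F_tg-\hat F_tg|\le e_t$ for $g=g_t^{x,q}$. From (6), $\hat F_tg\le\mathcal E_tg\le\hat F_tg+\kappa_t\lambda_t$. Thus (a) of Lemma S-1 holds with $a_t=e_t+\kappa_t\lambda_t$. Put $A=\sum_ta_t$.

Let $|f-g|\le A$, and let $h\ge f$ on $J_t$ have finite variation. Define $h_1=\min\{h-g,A\}$ on $J_t$ and $h_1=A$ on $I_t\setminus J_t$. Then
$$-A\le f-g\le h_1\le A,\qquad\operatorname{var}(h_1)\le\operatorname{var}(h)+\lambda_t+4A.$$
Using (10) and $\hat F_th_1\le\hat F_t(h-g)$, we get
$$F_tf\le F_tg+F_th_1\le\hat F_th+\kappa_t\operatorname{var}(h)+a_t+A(\Theta_t+4\kappa_t).$$
Taking the infimum over $h$ verifies (b) with $b_t=a_t+A(\Theta_t+4\kappa_t)$. Lemma S-1 now gives

$$\max_t\|\tilde V_t-V_t\|\le A(2+\Xi)+\epsilon_0,\qquad\Xi=\sum_t(\Theta_t+4\kappa_t). \tag{11}$$

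*Step 2: moment bounds.* In both parts $\eta\le1/2$. The definitions give $\kappa_t\le2\eta/\sqrt{n_t}$, $\tau\kappa_t\le2\eta^3$, and $\tau/k_t\le\eta$. Since $\mathbb E\Theta_t\le1/(2k_t)+\kappa_t/4$,

$$A\le\sum_te_t+2\eta S,\qquad\mathbb E\Xi\le\frac\eta2+\frac{17}2\eta^3\le3\eta. \tag{12}$$

By convexity and Lemma S-2,

$$\mathbb Ee^{s(\Xi-\mathbb E\Xi)}\le\frac1\tau\sum_t\mathbb Ee^{s\tau(\Theta_t-\mathbb E\Theta_t)}\le e^{s^2\eta^4/2}. \tag{13}$$

*Step 3: part 1.* By (12) and (13), outside an event of probability at most $e^{-\ell}$,
$$\Xi\le3\eta+\eta^2\sqrt{2\ell}=3\eta+\sqrt2\,\nu^2\le4\nu.$$
Let $Y_t=2n_t\|\hat F_t-F_t\|^2$, and let $\bar Y$ be the average of the $Y_t$ with weights $\lambda_t/(S\sqrt{n_t})$. By (8), $\mathbb P[Y_t>y]\le2e^{-y}$. Convexity gives
$$\mathbb P[\bar Y>\ell]\le\mathbb E(\bar Y-\ell+1)^+\le\max_t\mathbb E(Y_t-\ell+1)^+\le2e^{1-\ell}.$$
By concavity of the square root, $\sum_te_t\le S\sqrt{\bar Y/2}$. Since $\ell^{3/4}\ge\sqrt2$, on the event $\bar Y\le\ell$ we have
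$$A\le S\big(\sqrt{\ell/2}+2\eta\big)\le S\sqrt{\ell/2}\,(1+2\nu).$$
The two exceptional events have total probability at most $(2e+1)e^{-\ell}\le\delta$. Outside them, the right side of (11) is at most $S\sqrt{2\ell}\,(1+2\nu)^2+\epsilon_0$. Finally, $(1+2\nu)^2\le1+6\nu\le4$, which gives both the bound and the stated sample size.

*Step 4: part 2.* Integrating over $z$ gives $\mathbb Ee_t\le\lambda_tm_{n_t}$, and Minkowski's inequality gives $(\mathbb Ee_t^2)^{1/2}\le\lambda_t/(2\sqrt{n_t})$. Hence $(\mathbb EA^2)^{1/2}\le3S/2$ by (12). By (13), $\Xi$ has variance at most $\eta^4$, so $(\mathbb E\Xi^2)^{1/2}\le3\eta+\eta^2\le7\eta/2$. The Cauchy–Schwarz inequality yields
$$\mathbb E[A(2+\Xi)]\le2\sum_t\lambda_tm_{n_t}+4\eta S+\tfrac{21}4\eta S.$$
Together with (11), this proves part 2. ∎

## S-3. Proofs of the Minimax Results

**The binomial constants.** The risk $\mathbb E|\phi(X)-p|$ is jointly continuous in $(\phi,p)$ and convex in $\phi\in[0,1]^{n+1}$. The minimax theorem (Sion 1958) therefore provides a rule $\phi_n$ that attains $r_n$, and a prior $\mu_n$ on $[0,1]$ under which every rule has average risk at least $r_n$. The posterior depends only on the number of successes, so we have the following fact.

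> **(B)** If $p\sim\mu_n$, then every estimate of $p$ based on $n$ Bernoulli$(p)$ trials, and on side information independent of $p$ and the trials, has mean absolute error at least $r_n$.

Along any sequence $p_n\to p$, we have $\sqrt n\,\mathbb E|X/n-p_n|\to\sqrt{2p(1-p)/\pi}$. This follows from the central limit theorem and bounded second moments if $0<p<1$, and from the Cauchy–Schwarz inequality otherwise. Hence $\sqrt n\,m_n\to(2\pi)^{-1/2}$. The local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11), applied at $p=1/2$ with absolute loss, gives $\liminf\sqrt n\,r_n\ge\mathbb E|N(0,1/4)|=(2\pi)^{-1/2}$. As $r_n\le m_n$, the two sequences are asymptotically equal.

**The estimates $\check F_t$.** On $[\alpha_t,\beta_t)$, let $v(z)=\phi_{n_t}(n_t\hat F_t(z))$, and let $\check F_t$ be the right-continuous nondecreasing rearrangement of this step function. Set $\check F_t=0$ below $\alpha_t$ and $\check F_t=1$ from $\beta_t$ on. The pointwise binomial reduction follows Phadia (1973), who treated quadratic losses. The use of rearrangement follows Chernozhukov et al. (2009).

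Write $|\cdot|$ for Lebesgue measure on $[\alpha_t,\beta_t)$. Upper level sets of nondecreasing functions are nested, so
$$d(F_t,\check F_t)=\int_0^1\Big||\{v>s\}|-|\{F_t>s\}|\Big|\,ds\le\int_0^1\big|\{v>s\}\,\triangle\,\{F_t>s\}\big|\,ds=\int_{\alpha_t}^{\beta_t}|v-F_t|\,dz.$$
Since $n_t\hat F_t(z)\sim\mathrm{Bin}(n_t,F_t(z))$, we obtain

$$\mathbb E\,L_td(F_t,\check F_t)\le\lambda_tr_{n_t},\qquad\mathbb E\,L_td(F_t,\hat F_t)\le\lambda_tm_{n_t}. \tag{14}$$

**Proof of Theorem 3.** *Upper bounds.* For part 1, combine (14) with Theorem 1. For certainty equivalence, Lemma S-1 applies with $a_t=L_td(F_t,G_t)$ and $b_t=a_t+2A_{t+1}$. It gives
$$R\le2\sum_tA_t+\epsilon_0=2\sum_tt\,a_t+\epsilon_0.$$
This is the type of bound used by CR. With (14), it proves the upper bounds in parts 2 and 3.

For the lower bounds, let $u_t(z)=(z-\alpha_t)/(\beta_t-\alpha_t)$, and fix an integer $N>\max_tn_t$.

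*Lower bound in part 1.* Let $\mathcal T=\{0,1/N,\dots,1\}$, $\mathcal X=\mathcal T^\tau$, and $\mathcal A(x)=\{-1,1\}$. Put
$$c_t(x,q,z)=\lambda_tq\,(x_t-u_t(z)),$$
and let $\psi_t$ set coordinate $t$ of the state to zero. The transition does not depend on $z$, so $\rho_t=L_t$ and $H_{t+1}=0$ are valid constants.

Draw $p_t\sim\mu_{n_t}$ independently, and let $u_t(Z_t)$ be Bernoulli$(p_t)$. From initial state $\theta$, the period-$t$ state is $(0,\dots,0,\theta_t,\dots,\theta_\tau)$. Action $q$ there contributes $2\lambda_t(q(\theta_t-p_t))^+$ to the excess cost.

Given the returned policy, we choose $\theta$ backward in time. With $\theta_{t+1},\dots,\theta_\tau$ fixed, let $\check p_t$ be the largest value of $\theta_t$ for which the policy takes action 1 in period $t$, or 0 if there is none. Set $\theta_t=\check p_t$ if $p_t\le\check p_t$, and $\theta_t=\check p_t+1/N$ otherwise. In the second case the policy takes action $-1$. In both cases the period contributes at least $2\lambda_t(|\check p_t-p_t|-1/N)$. Choosing the earlier coordinates does not alter this contribution. Therefore
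$$R\ge2\sum_t\lambda_t\big(|\check p_t-p_t|-1/N\big).$$

The variable $\check p_t$ depends only on the data, the method's randomization, and $p_{t+1},\dots,p_\tau$. By (B), $\mathbb E|\check p_t-p_t|\ge r_{n_t}$. A supremum is at least an average, so $\mathfrak R\ge2\sum_t\lambda_t(r_{n_t}-1/N)$. Let $N\to\infty$.

*Lower bounds in parts 2 and 3.* We first build an MDP for any given distributions $F_t$ with finite supports $\mathcal Z_t\subset I_t$. Put $p_t=F_tu_t$. A state consists of a mode (*open*, *won*, or *quit*) and parameters $(\sigma_t,K_t,B_t)_{t\le\tau}$ that never change. Here $\sigma_t=\pm1$, $B_t\subseteq\mathcal Z_t$, and $K_t$ is a multiple of $1/N$ in $[0,2\sum_k\lambda_k]$. Let $y_t(z)=\sigma_t\lambda_t(u_t(z)-p_t)$.

- Modes *won* and *quit* are absorbing, with costs $-y_t(z)$ and $y_t(z)$, respectively.
- In *open*, quitting costs $y_t(z)$ and leads to *quit*.
- In *open*, buying costs $K_t-y_t(z)$. It leads to *open* if $z\in B_t$ and to *won* otherwise.

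Since $F_ty_t=0$ and $K_t\ge0$, we have $V_t\equiv0$. Again $\rho_t=L_t$ and $H_{t+1}=0$ are valid.

Given estimates $G_t$, choose the initial state as follows. The mode is *open*, $\sigma_t$ is a sign of $G_tu_t-p_t$, and $B_t$ consists of the points of $\mathcal Z_t$ that are not atoms of $G_t$. Put
$$M_t=\sum_{k\ge t}\lambda_k|G_ku_k-p_k|.$$
If $2M_t>\epsilon_0/\tau$, let $K_t$ be the largest multiple of $1/N$ strictly below $2M_t-\epsilon_0/\tau$. Otherwise let $K_t=0$.

In the estimated model, quitting in period $t$ has cost-to-go $M_t$. Buying has cost-to-go $K_t-M_t$, because $G_t(B_t)=0$. The method must therefore buy whenever $2M_t>\epsilon_0/\tau$. These periods form an initial segment, since $M_t$ is nonincreasing. In the true model only the payments $K_t$ contribute to expected cost, so

$$R\ge\Big(\prod_kF_k(B_k)\Big)\sum_t\big(2M_t-\epsilon_0/\tau-1/N\big)^+. \tag{15}$$

Now choose the $F_t$ at random, independently over $t$. Draw $p_t'\sim\mu_{n_t}$ and, independently, $Y_t^1,\dots,Y_t^N$ i.i.d. uniform on $[0,1/N]$. Let $F_t$ be the distribution under which
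$$u_t(Z_t)=(1-1/N)\zeta+Y_t^J,$$
where $\zeta$ is Bernoulli$(p_t')$ and $J$ is independent and uniform on $\{1,\dots,N\}$. Then $|p_t-p_t'|\le1/N$.

The estimates $G_t$ do not depend on the MDP built from these distributions. The $Y$ variables and the sampled indices are independent side information, so (B) gives $\mathbb E|G_tu_t-p_t|\ge r_{n_t}-1/N$.

At least $N-n_t$ indices are not sampled in period $t$. Given the data, the sampled indices, and the method's randomization, the corresponding $Y_t^j$ are still uniform. As $G_t$ has only countably many atoms, almost surely no support point built from such an index is an atom. Hence $F_t(B_t)\ge1-n_t/N$ almost surely. Averaging (15) gives
$$\mathfrak R\ge\prod_k(1-n_k/N)\cdot\Big(2\sum_tt\lambda_t(r_{n_t}-1/N)-\epsilon_0-\tau/N\Big).$$
Letting $N\to\infty$ proves part 2.

For part 3, instead fix $p_t'$ at a maximizer in the definition of $m_{n_t}$. The value $\hat F_tu_t$ is within $1/N$ of the sample mean of the $\zeta$ variables, so $\mathbb E|\hat F_tu_t-p_t|\ge m_{n_t}-2/N$. The rest of the argument is unchanged. ∎

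**Proof of Proposition 1.** We use the standard Le Cam and Assouad arguments; Qin et al. (2026) give a related application to inventory. By the Hellinger bound on total variation (Tsybakov 2009, §2.4), any test between Bernoulli$(1/2+s)$ and Bernoulli$(1/2-s)$ based on $m$ trials has error probabilities that sum to at least

$$1-\sqrt{1-(1-4s^2)^m}\ \ge\ \max\Big\{1-2s\sqrt m,\ \tfrac12e^{-5s^2m}\Big\},\qquad0<s\le1/4. \tag{16}$$

Take one state, actions $q=\pm1$, and costs $\lambda q(1/2-u_t(z))$. Let $u_t(Z_t)$ be Bernoulli$(1/2+s\sigma_t)$ with $\sigma_t=\pm1$. The regret is $2\lambda s$ times the number of periods in which the action differs from $\sigma_t$.

First let $s=1/(4\sqrt n)$, and draw the signs independently and uniformly. By (16), each action is wrong with probability at least $1/4$. The fraction of wrong actions therefore exceeds $1/8$ with probability at least $1/7>\delta$. Hence $\epsilon\ge\tau\lambda/(16\sqrt n)$, which is the first term in the maximum.

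Next let the signs be all $+1$ or all $-1$, with $\epsilon/(\tau\lambda)<s\le1/4$. The regrets of a policy in the two cases sum to $2\tau\lambda s>2\epsilon$, so no policy is $\epsilon$-optimal in both. The method thus yields a test whose error probabilities sum to at most $2\delta$. By (16), $m\ge\log(1/(4\delta))/(5s^2)$. With independent samples, $m=n\tau$. With dependence allowed, the same $n$ trials can generate the data in every period, and then $m=n$. Let $s\downarrow\epsilon/(\tau\lambda)$. ∎

## References

Bertsimas D, Gupta V, Kallus N (2018) Robust sample average approximation. *Math. Programming* 171:217–282.

Bozkurt B, Mahajan A, Nayyar A, Ouyang Y (2024) Model approximation in MDPs with unbounded per-step cost. arXiv:2402.08813.

Chernozhukov V, Fernández-Val I, Galichon A (2009) Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* 96:559–575.

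Cooper WL, Rangarajan B (2012) Performance guarantees for empirical Markov decision processes with applications to multiperiod inventory models. *Oper. Res.* 60:1267–1281.

Iyengar GN (2005) Robust dynamic programming. *Math. Oper. Res.* 30:257–280.

Jin Y, Yang Z, Wang Z (2021) Is pessimism provably efficient for offline RL? *Proc. 38th Internat. Conf. Machine Learning*.

Lifshits MA, Siuniaev AA (2021) Energy of taut strings accompanying random walk. *Probab. Math. Statist.* 41:9–23.

Łochowski RM, Miłoś P (2013) On truncated variation, upward truncated variation and downward truncated variation for diffusions. *Stochastic Process. Appl.* 123:446–474.

Massart P (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18:1269–1283.

McDiarmid C (1989) On the method of bounded differences. *Surveys in Combinatorics* (Cambridge University Press), 148–188.

Milz J, Shapiro A (2025) Central limit theorems for sample average approximations in stochastic optimal control. arXiv:2508.01942.

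Müller A (1997) How does the value function of a Markov decision process depend on the transition probabilities? *Math. Oper. Res.* 22:872–885.

Nilim A, El Ghaoui L (2005) Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.* 53:780–798.

Phadia EG (1973) Minimax estimation of a cumulative distribution function. *Ann. Statist.* 1:1149–1157.

Qin H, Simchi-Levi D, Zhu R (2026) Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.

Sion M (1958) On general minimax theorems. *Pacific J. Math.* 8:171–176.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer).

van der Vaart AW (1998) *Asymptotic Statistics* (Cambridge University Press).

Wan J, Sinclair SR, Shah D, Wainwright MJ (2024) Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557.

Wang S, Blanchet J (2026) Lipschitz regularity in Wasserstein robust stochastic optimal control. arXiv:2606.28633.

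Xie Y, Ma W, Xin L (2026) VC theory for inventory policies. arXiv:2404.11509, January 2026 version.

Yang I (2021) Wasserstein distributionally robust stochastic control: A data-driven approach. *IEEE Trans. Automatic Control* 66:3863–3870.

Zhou Y, Song Y, Yüksel S (2024) Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs. arXiv:2410.14116.
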